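# The von Mises method without differentiability, almost everywhere under a Pólya tree prior

Claude

*Autonomous unpublished manuscript*

The δ-method and its bootstrap version are usually derived from compact differentiability. We consider measurable real functionals of the distribution of i.i.d. observations, and disregard a null set of a given Pólya tree prior whose parameters grow at least as the fourth power of the level. Differentiability can then be replaced by a necessary condition: that the functional has *some* $\sqrt n$-consistent estimator. We construct a randomized estimator of the distribution function which depends on the prior but not on the functional, and which always lies within $o(n^{-1/2})$ of the empirical one. Substituting it into any such functional gives, almost everywhere, an asymptotically linear and efficient estimator whose distribution can be bootstrapped. If the functional has bounded difference quotients in the supremum norm, the same holds for the empirical distribution function and Efron's bootstrap.

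*Key Words and Phrases:* von Mises method, δ-method, bootstrap, Hellinger distance, Pólya tree, asymptotically efficient estimation.

*Mathematics classification:* Primary: 62G20, 62G05. Secondary: 62G09, 60J35.

## 1. INTRODUCTION

When a functional $\phi(F)$ of an unknown distribution can be estimated at rate $\sqrt n$, one very often finds that much more is true. There is an estimator which behaves like an average, is asymptotically normal with the smallest possible variance, and can be bootstrapped. The familiar exceptions, such as the absolute value of a mean, occur at special distributions only.

The standard explanation is differentiability. Building on Reeds (1976), Gill (1987; Theorem 3, Corollary 1 and Theorem 5) showed that if $\phi$ is compactly differentiable at $F$ for the supremum norm, then $\phi(F_n)$ is asymptotically linear and its bootstrap is consistent. Here $F_n$ is the empirical distribution function. But many estimable functionals, in particular nonlinear functionals of a density, are not even continuous for this norm. And for an implicitly defined functional, differentiability may be the hardest thing to check.

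Our aim is to remove the hypothesis. We fix a Pólya tree prior satisfying the growth condition (1) below, in order to give a meaning to "almost every $F$". We construct one estimator $\hat F_n$, within $o(n^{-1/2})$ of $F_n$ for every sample, such that for every measurable real $\phi$ the following is true:

*the δ-method holds for $\phi(\hat F_n)$ at almost every $F$ if and only if some estimator of $\phi$ is $\sqrt n$-consistent at almost every $F$.*

Efficiency and consistency of the bootstrap then follow, again almost everywhere. Because $\hat F_n$ is so close to $F_n$, the classical δ-method still applies to it at every point of compact differentiability.

Earlier extensions of the δ-method weaken the kind of derivative required. It may be directional (Dümbgen, 1993), or quasi-Hadamard (Beutner & Zähle, 2016). Fang & Santos (2019) obtain a converse for the bootstrap, within the class of directionally differentiable maps. Efficient estimation outside the reach of the δ-method has been based on control of a higher order remainder; see Castillo & Rousseau (2015) and, recently, Chang & Kuchibhotla (2026) and Rosa (2026). Bickel & Ritov (2003) study when one estimator can be substituted into many functionals.

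In the opposite direction, regular estimability implies pathwise differentiability (van der Vaart, 1991), and rates of estimation bound the Hellinger modulus of continuity (Le Cam, 1973; Donoho & Liu, 1991). Pathwise differentiability does not, however, guarantee $\sqrt n$-consistency at every $F$ (Ritov & Bickel, 1990). The closest analytic relatives of our result are the Stepanov theorems in Banach spaces (Bongiorno, 1998). Combined with the classical δ-method, these cover functionals which are pointwise Lipschitz for a norm in which the normalized estimator converges weakly. Estimability only gives a Lipschitz condition for the Hellinger distance, where no such convergence is available. We know of no earlier theorem deducing asymptotic linearity from estimability alone in a non-parametric model.

The idea of the proof is as follows. We arrange that, given $F$, the estimator $\hat F_n$ is distributed nearly as a reversible diffusion started at $F$ and run for time $1/n$. The prior is the stationary law. A martingale argument then makes *every* measurable function behave, at almost every point, as though it were continuous. This applies in particular to the gradient of a Lipschitz function, so a Poincaré inequality disposes of the variance of the remainder. Reversibility disposes of its bias.

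The result has three visible restrictions: there is an exceptional null set, $F_n$ has been modified, and the modification depends on the prior. Section 3.4 shows that none of them can be dropped. We obtain no rates of convergence, and we do not propose $\hat F_n$ as a practical procedure.

## 2. VON MISES CALCULUS AT ALMOST EVERY DISTRIBUTION

### 2.1. Differentiable, Lipschitz or estimable?

Let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$ on $\mathbb R$. The set $\mathcal F$ of distribution functions carries the σ-algebra generated by the evaluations. We write $\|\cdot\|$ for the supremum norm and $h(F,G)^2=\int(\sqrt{dF}-\sqrt{dG})^2$. Estimators may be randomized.

Fix a continuous $G_0\in\mathcal F$ and numbers

$$a_m\ge (m+1)^4,\qquad m=0,1,\dots \tag{1}$$

For a finite binary word $e$ of length $|e|$, let $I_e$ be the inverse image under $G_0$ of the dyadic interval coded by $e$. Thus $I_\emptyset=\mathbb R$, the interval $I_e$ splits into $I_{e0}$ and $I_{e1}$, and $G_0(I_e)=2^{-|e|}$. An array $y=(y_e)$ of numbers in $(0,1)$ defines masses $p_e=p_e(y)$ by

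$$p_\emptyset=1,\qquad p_{e0}=p_ey_e,\qquad p_{e1}=p_e(1-y_e).$$

For $J=1,2,\dots$ let $S_J$ be the set of $y$ such that, for all $e$,

$$J^{-1}\le 2^{|e|}p_e\le J,\qquad |y_e-\tfrac12|\le J\big((|e|+1)/a_{|e|}\big)^{1/2},$$

and put $S=\bigcup S_J$. Each $y\in S_J$ determines a unique $F_y$ with $F_y(I_e)=p_e$. Its density with respect to $G_0$ lies between $J^{-1}$ and $J$. We identify $y$ with $F_y$.

**DEFINITION 1.** The Pólya tree prior $\Pi$ (see Lavine, 1992) makes the $y_e$ independent, with laws $\mathrm{Beta}(a_{|e|},a_{|e|})$. "Almost every" refers to $\Pi$.

A $\mathrm{Beta}(a,a)$ variable differs from $\frac12$ by more than $t$ with probability at most $2e^{-4at^2}$. Since $\sum((m+1)/a_m)^{1/2}<\infty$, the Borel–Cantelli lemma gives $\Pi(S)=1$.

**THEOREM 1. (THE δ-METHOD, ALMOST EVERYWHERE.)** *Assume (1). There are numbers $\delta_n\to0$ and randomized estimators $\hat F_n$, whose construction depends only on $G_0$ and $(a_m)$, such that*

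$$\sqrt n\,\|\hat F_n-F_n\|\le\delta_n\quad\text{for every sample}, \tag{2}$$

*and such that, for every measurable $\phi:\mathcal F\to\mathbb R$ and every measurable $A\subset\mathcal F$, the following are equivalent.*

(i) *There are estimators $T_n$ such that $\sqrt n(T_n-\phi(F))$ is bounded in $P_F$-probability for almost every $F\in A$.*

(ii) *Up to a null set, $A$ is a countable union of measurable sets on each of which $\phi$ is Lipschitz for $h$.*

(iii) *For almost every $F\in A$ there is $\psi_F\in L^2(F)$, with $\int\psi_F\,dF=0$, such that*

$$\sqrt n\big(\phi(\hat F_n)-\phi(F)\big)-n^{-1/2}\sum_{i=1}^n\psi_F(X_i)\xrightarrow{P_F}0. \tag{3}$$

We write $\sigma_F^2=\int\psi_F^2\,dF$. The estimator is constructed in Section 2.3, and the theorem is proved in Section 3.

**REMARK 1.** By (2), $\sqrt n(\hat F_n-F)$ has the same weak limit as the empirical process, for *every* $F$. So Gill's Theorem 3 gives (3) at every point where $\phi$ is compactly differentiable, whether or not that point belongs to $S$.

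**REMARK 2.** Functionals with values in $\mathbb R^p$ are treated componentwise. By a Borel isomorphism, the statements which do not mention the supremum norm carry over to any standard Borel sample space with a non-atomic $G_0$.

We shall work with the distance

$$d(y,z)^2=\sum_e2^{-|e|}(y_e-z_e)^2$$

on the set $\Omega\supset S$ of arrays with entries in $[0,1]$ which are at finite distance from the constant array $\frac12$. Functions on $\Omega$ are extended by zero to other arrays. On $S_J$, both $y_e$ and $1-y_e$ are at least $(2J^2)^{-1}$. Bounding $h^2$ by the Kullback–Leibler divergence, and using the chain rule for the latter, we get

$$h(F_y,F_z)^2\le\sum_ep_e(y)\frac{(y_e-z_e)^2}{z_e(1-z_e)}\le C_J\,d(y,z)^2,\qquad y,z\in S_J. \tag{4}$$

Here and below $C_J$ denotes a constant depending only on $J$.

### 2.2. Properties of the Wright–Fisher kernel

*One coordinate.* For $a\ge1$ let $W_\tau$ be the transition kernel on $[0,1]$ with generator

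$$Lg=\tfrac12\{x(1-x)g''+a(1-2x)g'\}.$$

We use two classical facts. First, $W_\tau$ is reversible for $\mathrm{Beta}(a,a)$. The orthonormal polynomials of this law are eigenfunctions of $-L$, with eigenvalues $\lambda_j(a)=j(j+2a-1)/2$.

Second, let $M(\tau)$ be the pure death process which starts from infinity and jumps from $j$ to $j-1$ at rate $\lambda_j$. A draw $\xi$ from $W_\tau(x,\cdot)$ is obtained by taking successively

$$M=M(\tau),\qquad R\sim\mathrm{Bin}(M,x),\qquad \xi\sim\mathrm{Beta}(a+R,\,a+M-R). \tag{5}$$

See Ethier & Griffiths (1993), or Jenkins & Spanò (2017; formula (4)). The point for us is that (5) uses $x$ only through Bernoulli trials.

**LEMMA 1.** *Let $\xi$ have law $W_\tau(x,\cdot)$.*

(a) *$\operatorname{Var}w(\xi)\le\frac\tau4E\,w'(\xi)^2$ for every Lipschitz $w$.*

(b) *$|E\xi-x|\le|x-\frac12|\sqrt{a\tau}$, $\ E(\xi-E\xi)^4\le\tau^2$, and $E(\xi-x)^6\le C(a)\tau^3$.*

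(c) *For fixed $a$ and $x\in(0,1)$, the total variation distance between $W_\tau(x,\cdot)$ and $N(x,\tau x(1-x))$ tends to zero with $\tau$.*

(d) *$P(M(\tau)>N)\le e^{-2a}$ if $\tau(N+1)\ge8$, and $P(M(\tau)>0)\le e^{-a\tau/4}$ if $\tau\ge12a^{-1/2}$.*

**PROOF.** (a) This is the argument of Bakry and Émery; see Bakry, Gentil & Ledoux (2014). Put $x=(1-\cos\theta)/2$. Then $x(1-x)g'^2=g_\theta^2$ and $L=\frac12\partial_\theta^2+(a-\frac12)\cot\theta\,\partial_\theta$, so

$$L(g_\theta^2)-2g_\theta(Lg)_\theta=g_{\theta\theta}^2+(2a-1)g_\theta^2/\sin^2\theta\ge0.$$

For polynomial $w$, it follows that $s\mapsto W_s\big[((W_{\tau-s}w)_\theta)^2\big](x)$ is nondecreasing. Its integral over $[0,\tau]$ is $\operatorname{Var}w(\xi)$, and its final value is at most $\frac14Ew'(\xi)^2$. Approximation gives the general case, since $\xi$ has a density.

(b) We have $E\xi-\frac12=e^{-a\tau}(x-\frac12)$, which gives the first bound. For the second, apply (a) to $\xi-E\xi$ and to its square. For the third, note that $f=(\cdot-x)^6$, $Lf$ and $L^2f$ vanish at $x$, and expand $W_\tau f(x)$ in $\tau$.

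(c) The time at which $M$ reaches $N$ is a sum of independent exponential variables with rates $\lambda_j$, $j>N$. Its mean is $(2+o(1))/N$ and its variance is $O(N^{-3})$. Hence $\tau M(\tau)\to2$ in probability, and $\tau^{-1/2}(R/M-x)$ converges in law to $N(0,x(1-x)/2)$. By Stirling's formula, the total variation distance between the beta law in (5) and $N(R/M,\tau x(1-x)/2)$ tends to zero in probability. Convolution with a normal law turns weak convergence into convergence in total variation.

(d) If $\tau\ge4\sum_{j>N}\lambda_j^{-1}$, the exponential Markov inequality with parameter $\lambda_{N+1}/2$, applied to the same sum, gives $P(M(\tau)>N)\le\exp(-\lambda_{N+1}\tau/4)$. Now use $\sum_{j>N}\lambda_j^{-1}\le2/(N+1)$ and $\sum_{j\ge1}\lambda_j^{-1}\le a^{-1/2}\sum j^{-3/2}\le3a^{-1/2}$. □

*All coordinates.* Let $u$ be bounded and $\ell$-Lipschitz on $(\Omega,d)$. By the theorems of Rademacher and Fubini, $u$ is differentiable in every finite set of coordinates, almost surely under any product of absolutely continuous laws carried by $\Omega$. At such points

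$$\sum_e2^{|e|}(\partial_eu)^2\le\ell^2. \tag{6}$$

At other points we put $\partial_eu=0$.

Products of the one-dimensional orthonormal polynomials form an orthonormal basis $(H_r)$ of $L^2(\Pi)$. It is indexed by the finitely supported arrays $r=(r_e)$ of degrees. Define

$$\mu_r=\sum_e2^{|e|}\lambda_{r_e}(a_{|e|}),\qquad \mathcal E(u)=\sum_r\mu_r\langle u,H_r\rangle^2,\qquad \Gamma(u)=\tfrac12\sum_e2^{|e|}y_e(1-y_e)(\partial_eu)^2.$$

Only finitely many $\mu_r$ lie below any given bound. Integration by parts gives

$$\int y_e(1-y_e)\,\partial_eu\,\partial_eH_r\,d\Pi=2\lambda_{r_e}(a_{|e|})\langle u,H_r\rangle.$$

Applying Bessel's inequality for each $e$, we obtain

$$\mathcal E(u)\le\int\Gamma(u)\,d\Pi<\infty, \tag{7}$$

with equality for polynomials.

### 2.3. The estimator

*Cubes.* At stage $k\ge1$ we call the coordinates with $|e|<k$ *coarse*, and the others *fine*. Partition the range of the coarse coordinates into dyadic cubes $Q$ of side $2^{-k}$. We regard these as sets of arrays, write $c_k$ for their number, and let $Q_k(y)$ be the one containing $y$.

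Let $q_e^Q$ be the masses of the array whose coarse part is the centre of $Q$ and whose fine coordinates equal $\frac12$. Put

$$s_e^Q=1/q_e^Q\quad(|e|<k),\qquad s_e^Q=32/q_e^Q\quad(|e|\ge k).$$

Let $P_t^Q$ be the product over $e$ of the kernels $W_\tau$ with $a=a_{|e|}$ and $\tau=s_e^Qt$. It preserves $\Pi$, and

$$P_t^QH_r=e^{-t\mu_r^Q}H_r,\qquad \mu_r^Q=\sum_es_e^Q\lambda_{r_e}(a_{|e|}).$$

Take $y\in S_J$ and $Q=Q_k(y)$. Each coarse factor of $q_e^Q/p_e(y)$ is within $C_J2^{-k}$ of one. A fine factor at level $m$ is within $C_J(m+1)^{-3/2}$ of one. Hence, for all $k$ beyond some $k_0(J)$,

$$\tfrac12\le \frac{q_e^Q}{p_e}\le2\ \text{ and }\ s_e^Q\le64J\,2^{|e|}\ \text{ for all }e,\qquad \sum_{|e|<k}\Big(\frac{q_e^Q}{p_e}-1\Big)^2\le C_Jk^22^{-k}. \tag{8}$$

In the interior of each $Q$ choose a closed concentric cube $Q^\circ$, its *core*, so that the cores of stage $k$ have total probability at least $1-2^{-k}$. Choose a smooth function $0\le\chi_Q\le1$ of the coarse coordinates, supported in the interior of $Q$ and equal to one near $Q^\circ$. By the sixth moment bound in Lemma 1(b), there is $\gamma_k\ge1$ such that for all cubes of stage $k$

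$$\Gamma(\chi_Q)\le\gamma_k\ \text{ everywhere},\qquad P_t^Q(y,\{\chi_Q\ne1\})\le\gamma_kt^3\ \text{ for }y\in Q^\circ. \tag{9}$$

*Coarse coordinates.* Let $N_e$ be the number of $X_1,\dots,X_n$ in $I_e$. With independent uniform variables $U_e$ on $(0,1)$, put

$$\hat Y_{n,e}=\frac{N_{e0}+U_e}{N_e+1},\qquad |e|<k. \tag{10}$$

Let $\Delta_{k,n}(y)$ be the sum of two total variation distances:

- that between the law of the vector (10) under $P_y$ and $\bigotimes_{|e|<k}N\big(y_e,\,y_e(1-y_e)/(np_e)\big)$;
- that between the coarse marginal of $P^Q_{1/n}(y,\cdot)$ and $\bigotimes_{|e|<k}N\big(y_e,\,y_e(1-y_e)/(nq_e^Q)\big)$, where $Q=Q_k(y)$.

For fixed $k$ and $y\in S$, both tend to zero. For the first, proceed down the tree. Given the preceding variables, $N_{e0}$ is $\mathrm{Bin}(N_e,y_e)$, and $N_e/n\to p_e$. So the local de Moivre–Laplace theorem and Scheffé's lemma apply to each conditional law. For the second, use Lemma 1(c).

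*Stages.* Put $n_0=1$, and choose integers $\Lambda_1<n_1<\Lambda_2<n_2<\cdots$ successively, so large that

$$\Lambda_k\ge\gamma_k+2^kc_kn_{k-1}^2,\qquad n_k\ge2^kc_k\Lambda_k^2, \tag{11}$$

$$\Pi\Big(\sup_{n\ge n_k}\Delta_{k,n}>2^{-k}\Big)\le2^{-k}, \tag{12}$$

and, when $k\ge3$,

$$s_e^Q/n_k\le s_e^{Q'}/n_{k-1}\quad\text{for all }e,\text{ all }Q\text{ of stage }k\text{ and all }Q'\text{ of stage }k-2. \tag{13}$$

The last requirement can be met because $2^{-|e|}s_e^Q$ takes finitely many values at each stage. From now on $k$ and $n$ are linked by $n_k\le n<n_{k+1}$.

**DEFINITION 2.** The coarse coordinates of $\hat Y_n$ are given by (10). Let $\hat Q$ be the cube containing them. For each fine $e$, take an independent death process $M_e$ with $a=a_{|e|}$, and put

$$M=\min\{M_e(s_e^{\hat Q}/n),\,N_e\}.$$

Let $R$ count how many of the first $M$ observations in $I_e$ fall in $I_{e0}$. Draw $\hat Y_{n,e}$ from $\mathrm{Beta}(a+R,a+M-R)$, independently over $e$.

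Apart from a small correction in Section 3.3, $\hat F_n$ will be $F_{\hat Y_n}$. We compare it with the kernel

$$K_n(y,\cdot)=P_{1/n}^{Q_k(y)}(y,\cdot).$$

Since each $P_t^Q$ preserves $\Pi$, for almost every $y$ we have $K_n(y,\Omega)=1$ for all $n$.

**LEMMA 2.** *For almost every $y$, we have $K_n(y,Q_k(y))\to1$, and the total variation distance between $K_n(y,\cdot)$ and the law of $\hat Y_n$ under $P_y$ tends to zero.*

**PROOF.** By the Borel–Cantelli lemma, almost every $y$ lies in some $S_J$ and, for all large $k$, lies in a core and has $\Delta_{k,n}(y)\le2^{-k}$. Fix such a $y$ and write $Q=Q_k(y)$. The first assertion follows from (9) and (11). By (8) and Pinsker's inequality, the distance between the two normal laws in the definition of $\Delta_{k,n}$ tends to zero. So the second assertion holds for the coarse coordinates, and $P_y(\hat Q=Q)\to1$.

In the infinite sequence $X_1,X_2,\dots$, let $\xi_{e,i}$ indicate that the $i$-th observation to fall in $I_e$ falls in $I_{e0}$. These are independent Bernoulli variables with means $y_e$. Modify the fine part of Definition 2 by taking

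$$M=M_e(s_e^Q/n),\qquad R=\sum_{i\le M}\xi_{e,i}.$$

The coarse coordinates involve only the $\xi_{e,i}$ and $U_e$ with $|e|<k$. So the modified fine coordinates are independent of them, and by (5) they have exactly the law prescribed by $K_n(y,\cdot)$.

On $\{\hat Q=Q\}$ the modification changes nothing unless $M_e(s_e^Q/n)>N_e$ for some fine $e$. Let $m=|e|\ge k\ge12$ and $\nu=np_e$. By (8), $\tau=s_e^Q/n\ge16/\nu$.

If $\nu\ge16m$, then $P(N_e<\nu/2)\le e^{-\nu/8}\le e^{-2m}$, and on the complementary event $\tau(N_e+1)\ge8$. If $\nu<16m$, then $\tau\ge1/m\ge12a_m^{-1/2}$. The process $M_e$ is independent of $N_e$, so in both cases Lemma 1(d) gives

$$P(M_e(\tau)>N_e)\le2e^{-2m}.$$

Finally, $\sum_{m\ge k}2^{m+1}e^{-2m}\to0$. □

## 3. THE δ-METHOD

### 3.1. Measurable functions

The first step combines the martingale argument of Doob (1949) with the device of iterated conditional expectations due to Rota (1962).

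**LEMMA 3.** *If $g$ is bounded and measurable, then $K_ng(y)\to g(y)$ for almost every $y$. If $g$ is a measurable map into a separable metric space, then $g(\hat Y_n)\to g(y)$ in $P_y$-probability for almost every $y$.*

**PROOF.** Take $Y\sim\Pi$. Given $Y$, take independent Bernoulli variables $\xi_{e,i}$ with means $Y_e$. Take also independent death processes $M_e$, independent of all of these. Put $\tau_{e,n}=s_e^{Q_k(Y)}/n$. Let $\mathcal G_n$ be generated by $Q_k(Y)$, the death processes, and the variables $\xi_{e,i}1\{i\le M_e(\tau_{e,n})\}$.

Restrict $n$ to the stages with even $k$. The partitions into cubes are nested, and $\tau_{e,n}$ decreases by (13). Hence $\mathcal G_n$ increases. The cubes $Q_k(Y)$ determine $Y$, so $E(g(Y)\mid\mathcal G_n)\to g(Y)$ almost surely. The same holds along the odd stages. By conditional dominated convergence,

$$E\big[E(g(Y)\mid\mathcal G_n)\,\big|\,Y\big]\to g(Y)\quad\text{a.s.} \tag{14}$$

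Let $B_n$ be the product over $e$ of the beta laws in (5), with $M=M_e(\tau_{e,n})$ and $R=\sum_{i\le M}\xi_{e,i}$. If the times were computed from a fixed cube $Q$, this product would be the conditional law of $Y$ given the death processes and the revealed trials. So on $\{Y\in Q\}$, the conditional law of $Y$ given $\mathcal G_n$ is $B_n$ conditioned on $Q$. Therefore

$$\Big|E(g(Y)\mid\mathcal G_n)-\int g\,dB_n\Big|\le2\sup|g|\;B_n(Q_k(Y)^c).$$

By (5), the conditional mean of $B_n$ given $Y$ is $K_n(Y,\cdot)$. The first assertion now follows from (14) and Lemma 2.

For the second, let $\rho$ be the metric. Apply the first assertion to $\min\{1,\rho(g(\cdot),z)\}$ for each $z$ in a countable dense set, and use Lemma 2. □

### 3.2. The bias

For a single reversible semigroup, the next lemma would be a square function estimate in the manner of Stein (1970). Ambrosio, Bruè & Trevisan (2018) use related bounds to approximate Sobolev functions by Lipschitz ones. Our semigroup changes with the cube and with the stage, and (11) was imposed to make the resulting errors summable.

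**LEMMA 4.** *If $u$ is bounded and Lipschitz on $(\Omega,d)$, then $\sqrt n\,(K_nu(y)-u(y))\to0$ for almost every $y$.*

**PROOF.** For a cube $Q$ of stage $k$ and $f\in L^2(\Pi)$, put

$$b_Q(f)=\max_{n_k\le n<n_{k+1}}\sqrt n\,|P_{1/n}^Qf-f|.$$

If $f$ is a polynomial, the Cauchy–Schwarz inequality gives $b_Q(f)^2\le\int_0^{1/n_k}(\partial_tP_t^Qf)^2dt$. Hence

$$\int b_Q(f)^2d\Pi\le\sum_r\langle f,H_r\rangle^2\,\mu_r^Q\min(1,\mu_r^Q/n_k). \tag{15}$$

Since the maximum is over finitely many $n$, this extends to all $f\in L^2(\Pi)$.

Fix $J$ and $k\ge k_0(J)$, and consider only the cubes which meet $S_J$. For these, (8) gives $\mu_r^Q\le C\mu_r$ with $C=64J$. Split the expansion of $u$ as

$$u=u_k^-+w_k+u_k^+,$$

according as $\mu_r\le\Lambda_k$, $\ \Lambda_k<\mu_r\le\Lambda_{k+2}$, or $\mu_r>\Lambda_{k+2}$. The middle part is a polynomial, and we split it further as $\chi_Qw_k+(1-\chi_Q)w_k$. We bound the four parts in turn, writing $\|\cdot\|_2$ for the norm of $L^2(\Pi)$.

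By (15) and (11),

$$\sum_Q\int b_Q(u_k^-)^2d\Pi\le c_kC^2\Lambda_k^2\|u\|_2^2/n_k\le C^22^{-k}\|u\|_2^2.$$

For the high frequencies, replace the maximum by a sum. Since $I-P_t^Q$ is a contraction,

$$\sum_Q\int b_Q(u_k^+)^2d\Pi\le c_kn_{k+1}^2\,\mathcal E(u)/\Lambda_{k+2}\le2^{-k}\mathcal E(u).$$

On $Q^\circ$ the function $f=(1-\chi_Q)w_k$ vanishes. There (9) and the Cauchy–Schwarz inequality give $(P_t^Qf)^2\le\gamma_kt^3P_t^Q(w_k^2)$. Thus

$$\sum_Q\int_{Q^\circ}b_Q\big((1-\chi_Q)w_k\big)^2d\Pi\le c_k\gamma_k\|u\|_2^2\sum_{n\ge n_k}n^{-2}\le2^{1-k}\|u\|_2^2.$$

Lastly, the $\chi_Q$ have disjoint supports, and $\gamma_k\|w_k\|_2^2\le\Lambda_k\|w_k\|_2^2\le\mathcal E(w_k)$. So (15), (7) and the product rule give

$$\sum_Q\int b_Q(\chi_Qw_k)^2d\Pi\le C\sum_Q\int\Gamma(\chi_Qw_k)\,d\Pi\le2C\big(\mathcal E(w_k)+\gamma_k\|w_k\|_2^2\big)\le4C\,\mathcal E(w_k).$$

Now $\sum_k\mathcal E(w_k)\le2\mathcal E(u)<\infty$, and $b_Q$ is subadditive. Therefore

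$$\sum_k\sum_Q\int_{Q^\circ}b_Q(u)^2d\Pi<\infty.$$

Almost every $y\in S_J$ lies in a core for all large $k$. Hence $b_{Q_k(y)}(u)(y)\to0$ for almost every $y\in S_J$. □

### 3.3. The remainder

For $y\in S$ put

$$\zeta_e=(1_{I_{e0}}-y_e1_{I_e})/p_e.$$

These functions are centred and orthogonal in $L^2(F_y)$. On $S_J$ their squared norms satisfy $y_e(1-y_e)/p_e\le J2^{|e|}/4$.

**PROPOSITION 1.** *Let $u$ be bounded and Lipschitz on $(\Omega,d)$, and put $\psi_y=\sum_e\partial_eu(y)\,\zeta_e$. For almost every $y$,*

$$\sqrt n\big(u(\hat Y_n)-u(y)\big)-n^{-1/2}\sum_{i=1}^n\psi_y(X_i)\xrightarrow{P_y}0. \tag{16}$$

**PROOF.** The series converges in $L^2(F_y)$ by (6). For a finitely supported rational array $v$, put

$$w(z)=u(z)-\sum_ev_ez_e,\qquad g_v(z)=\sum_e2^{|e|}(\partial_eu(z)-v_e)^2.$$

Then $w$ is bounded and Lipschitz, and $g_v$ is bounded. There are countably many $v$, so we may fix a $y\in S_J$ at which Lemmas 2, 3 and 4 apply to all of these functions.

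The law $K_n(y,\cdot)$ is a product. The Efron–Stein inequality, Lemma 1(a) and (8) bound the variance of $w$ under it by $16J\,K_ng_v(y)/n$. Lemmas 3 and 4 then give

$$\limsup_n\;n\int(w(z)-w(y))^2K_n(y,dz)\le16J\,g_v(y).$$

By Lemma 2, for every $\eta>0$,

$$\limsup_nP_y\big(\sqrt n\,|w(\hat Y_n)-w(y)|>\eta\big)\le16J\,g_v(y)/\eta^2.$$

Each fixed $e$ is eventually coarse, so (10) gives

$$\sqrt n(\hat Y_{n,e}-y_e)=n^{-1/2}\sum_i\zeta_e(X_i)+o_P(1).$$

Also, $\psi_y-\sum v_e\zeta_e$ has variance at most $Jg_v(y)/4$. So the probability that the left side of (16) exceeds $3\eta$ in absolute value has upper limit at most $17Jg_v(y)/\eta^2$. By (6), $\inf_vg_v(y)=0$. □

Next we check that the estimator is close to the empirical one.

**LEMMA 5.** *For almost every $y$, we have $P_y(\hat Y_n\in S)\to1$, and $\sqrt n\,\|F_{\hat Y_n}-F_n\|\to0$ in $P_y$-probability.*

**PROOF.** By Lemma 3, $P_y(\hat Y_n\in S_J)\to1$ for almost every $y\in S_J$. On this event, let $F^{(m)}$ have coordinates $\hat Y_{n,e}$ for $|e|<m$ and $y_e$ otherwise. Then $F^{(m)}\to F_{\hat Y_n}$ uniformly as $m\to\infty$. On an interval $I_e$ of level $m$, the functions $F^{(m+1)}$ and $F^{(m)}$ differ by at most $p_e(\hat Y_n)|\hat Y_{n,e}-y_e|$. Hence

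$$\sqrt n\,\|F_{\hat Y_n}-F^{(l)}\|\le J\sqrt n\sum_{m\ge l}2^{-m}\max_{|e|=m}|\hat Y_{n,e}-y_e|. \tag{17}$$

By Lemma 2 we may study the right side under $K_n(y,\cdot)$. By Lemma 1(b), (8) and the definition of $S_J$, each difference at level $m$ then has $L^4$-norm at most $C_J((m+1)2^m/n)^{1/2}$. Taking the maximum costs a factor $2^{m/4}$. So the right side of (17) has mean at most

$$C_J\sum_{m\ge l}(m+1)^{1/2}2^{-m/4},$$

which tends to zero as $l\to\infty$.

For fixed $l$, (10) shows that $F^{(l)}$ gives the intervals of level $l$ their empirical masses, up to $O_P(1/n)$. On each such interval, $F^{(l)}-F_y$ is a convex combination of its values at the two ends. So, up to $o_P(1)$, the quantity $\sqrt n\|F^{(l)}-F_n\|$ is at most the largest oscillation of the empirical process over intervals of probability at most $J2^{-l}$. By Donsker's theorem this becomes negligible as $n\to\infty$ and then $l\to\infty$. □

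**PROOF OF THEOREM 1.** Let $D_n=\sqrt n\|F_{\hat Y_n}-F_n\|$, with $D_n=\infty$ if $n<n_1$ or $\hat Y_n\notin S$. By Lemma 5 there are $m_1<m_2<\cdots$ such that

$$\Pi\Big\{y:\sup_{n\ge m_j}P_y(D_n>1/j)>1/j\Big\}\le2^{-j}.$$

Put $\delta_n=1/j$ for $m_j\le n<m_{j+1}$, and $\delta_n=1$ for $n<m_1$. Define

$$\hat F_n=F_{\hat Y_n}\ \text{ if }D_n\le\delta_n,\qquad \hat F_n=F_n\ \text{ otherwise.}$$

Then (2) holds. By the Borel–Cantelli lemma, $P_y(\hat F_n=F_{\hat Y_n})\to1$ for almost every $y$. So by Lemma 3, every measurable map $g$ from $\mathcal F$ into a separable metric space satisfies

$$g(\hat F_n)\xrightarrow{P_F}g(F)\quad\text{for almost every }F. \tag{18}$$

*(i) implies (ii).* This is Le Cam's two-point argument. Let $A_j$ be the set of $F\in A$ such that $|\phi(F)|\le j$ and

$$P_F(\sqrt n\,|T_n-\phi(F)|>j)\le\tfrac14\quad\text{for all }n.$$

These sets are measurable and cover almost all of $A$. Take distinct $F,G\in A_j$ and write $h=h(F,G)$.

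If $h>\frac14$, then $|\phi(F)-\phi(G)|\le8jh$. Otherwise put $n=\lfloor1/(16h^2)\rfloor\ge1/(32h^2)$. The two laws of the sample are within $\sqrt n\,h\le\frac14$ in total variation. So with positive $P_F$-probability, $T_n$ is within $j/\sqrt n$ of both $\phi(F)$ and $\phi(G)$. Thus $|\phi(F)-\phi(G)|\le2j/\sqrt n\le12jh$.

*(ii) implies (iii).* It suffices to consider a measurable $B\subset S_J$ on which $\phi$ is Lipschitz for $h$. There $\phi$ is bounded, and by (4) it is Lipschitz for $d$. By McShane's extension theorem and truncation, it agrees on $B$ with a bounded Lipschitz function $u$ on $\Omega$. Apply Lemma 3 to $1_B$. For almost every $y\in B$ we find that $\phi(\hat F_n)=u(\hat Y_n)$ with probability tending to one. Proposition 1 now gives (3), with

$$\sigma_{F_y}^2=\sum_e(\partial_eu(y))^2\,y_e(1-y_e)/p_e. \tag{19}$$

*(iii) implies (i).* Take $T_n=\phi(\hat F_n)$. □

### 3.4. Examples

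**EXAMPLE 1.** *Functionals of a density.* For $F\in S$ with density $f=dF/dG_0$, let

$$\phi(F)=\int\Psi(f)\,dG_0,$$

where $\Psi$ is locally Lipschitz on $(0,\infty)$. Put $\phi=0$ off $S$. This includes the entropy, $\int f^2dG_0$, and the total variation distance to $G_0$. Each is Lipschitz for $h$ on every $S_J$, so (3) holds almost everywhere, with the same $\hat F_n$ for all of them. The same is true of the Hellinger distance from $F\in S$ to an arbitrary non-empty set of distributions.

Compact differentiability for the supremum norm can fail here at every point of $S$. Replacing all the $y_e$ of level $m$ by $\frac14$ moves $F_y$ by at most $J2^{-m}$ in that norm, but it multiplies $\int f^2dG_0$ by a factor tending to $\frac54$.

**EXAMPLE 2.** *The null set is needed.* Let $\phi(F)=|F(I_0)-\frac12|$. Then $\phi(F_n)$ is $\sqrt n$-consistent at every $F$. But when $F(I_0)=\frac12$, every estimator satisfying (2) yields a half-normal limit.

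**EXAMPLE 3.** *The empirical distribution function will not do.* Let $\phi(F)$ be the fourth root of the largest jump of $F$. This functional is continuous for the supremum norm and vanishes on $S$, so (i) holds with $T_n=0$. But $\phi(F_n)=n^{-1/4}$ almost surely for every $F\in S$.

**EXAMPLE 4.** *The estimator must depend on the prior.* For $c\ge1$ let $\Pi_c$ have $a_m=c(m+1)^4$. By Chebyshev's inequality and the Borel–Cantelli lemma, $\Pi_c$ is carried by the set $E_c$ on which

$$8(m+1)^4\,2^{-m}\sum_{|e|=m}(y_e-\tfrac12)^2\to1/c.$$

These sets are disjoint, and the indicator of $E_c$ satisfies (i) under $\Pi_c$ with $T_n=1$. Suppose that one sequence $\hat F_n$ served for every $c$. Then $P_F(\hat F_n\in E_c)\to1$ for $\Pi_c$-almost every $F$. Since such $F$ are dominated by $G_0$, we would have $P_{G_0}(\hat F_n\in E_c)>0$ for some $n$. This is possible for only countably many $c$.

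## 4. THE BOOTSTRAP

Putter & van Zwet (1996) showed that consistency of substitution estimators can often be obtained outside a set of the first category. Property (18) gives a counterpart in measure, by a short argument.

Let $V_n$ be any jointly measurable real function of the sample, the randomization and $F$. Let $\mathcal L_n(F)$ be its law under $F$. Its bootstrap estimate, resampling from $\hat F_n$, is $\mathcal L_n(\hat F_n)$. We write $\rho$ for the Lévy metric, and $\hat F_n^*$ for the estimator of Theorem 1 computed from a sample of size $n$ from $\hat F_n$.

**THEOREM 2. (Consistency of the bootstrap.)** *Let $\Pi$, $\hat F_n$ and $A$ be as in Theorem 1. If $\mathcal L_n(F)$ converges weakly for almost every $F\in A$, then*

$$\rho\big(\mathcal L_n(\hat F_n),\mathcal L_n(F)\big)\xrightarrow{P_F}0\quad\text{for almost every }F\in A.$$

*In particular, under condition (i), the conditional law of $\sqrt n(\phi(\hat F_n^*)-\phi(\hat F_n))$ converges in probability to $N(0,\sigma_F^2)$ for almost every $F\in A$.*

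**PROOF.** The maps $\mathcal L_N$ and $g_N=\sup_{n\ge N}\rho(\mathcal L_n,\mathcal L_N)$ are measurable. For $n\ge N$,

$$\rho\big(\mathcal L_n(\hat F_n),\mathcal L_n(F)\big)\le g_N(\hat F_n)+\rho\big(\mathcal L_N(\hat F_n),\mathcal L_N(F)\big)+g_N(F).$$

By (18), for almost every $F$ and all $N$, the right side tends in probability to $2g_N(F)$. Wherever $\mathcal L_n(F)$ converges, $g_N(F)\to0$. □

We now return to $F_n$, and to the empirical distribution function $F_n^*$ of a sample of size $n$ from it. Example 3 shows that some condition in the supremum norm is needed. Bounded difference quotients suffice.

**THEOREM 3. (The empirical distribution function and Efron's bootstrap.)** *Assume (1). Let $\phi:\mathcal F\to\mathbb R$ and $A$ be measurable, and suppose that for every $F\in A$*

$$\limsup_{\|G-F\|\to0}\frac{|\phi(G)-\phi(F)|}{\|G-F\|}<\infty. \tag{20}$$

*Then, for almost every $F\in A$, the expansion (3) holds with $F_n$ in place of $\hat F_n$, and the conditional law of $\sqrt n(\phi(F_n^*)-\phi(F_n))$ converges in probability to $N(0,\sigma_F^2)$.*

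**PROOF.** Condition (i) holds with $T_n=\phi(F_n)$. Let $B_j$ be the set of $F\in S$ such that

$$|\phi(G)-\phi(F)|\le j\|G-F\|\quad\text{whenever }\|G-F\|<1/j.$$

This set is relatively closed in $S$ for the supremum norm. It is therefore measurable, since $S$ is separable. The $B_j$ cover $A\cap S$.

For almost every $F\in B_j$, (18) gives $P_F(\hat F_n\in B_j)\to1$. By (2), it follows that $\sqrt n(\phi(F_n)-\phi(\hat F_n))\to0$ in probability. This proves the first assertion.

Theorem 2, applied to $V_n=1\{\hat F_n\in B_j\}$, shows that also $\hat F_n^*\in B_j$ with probability tending to one. Generate the two resamples by the quantile transform from the same uniform variables, and let $\mathbb U_n$ be the empirical distribution function of those variables. Then

$$F_n^*=\mathbb U_n\circ F_n,\qquad \sqrt n\,\|\hat F_n^*-\mathbb U_n\circ\hat F_n\|\le\delta_n.$$

By (2) and the asymptotic equicontinuity of the uniform empirical process, $\sqrt n\|\hat F_n^*-F_n^*\|\to0$ in probability. Hence

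$$\sqrt n\big(\phi(F_n^*)-\phi(F_n)\big)-\sqrt n\big(\phi(\hat F_n^*)-\phi(\hat F_n)\big)\xrightarrow{P}0.$$

So the Lévy distance between the conditional laws of the two terms, given the data and $\hat F_n$, tends to zero in probability. The first of these laws is Efron's bootstrap distribution. Theorem 2 applies to the second. □

**NOTE.** Compact differentiability at $F$, even tangentially to a subspace, implies (20). Indeed, suppose that $\varepsilon_i=\|G_i-F\|\to0$ and that the quotient in (20) exceeds $i^2$ at $G_i$. Put $t_i=\min(i\varepsilon_i,\sqrt{\varepsilon_i})$. Then $t_i\to0$ and $(G_i-F)/t_i\to0$, while $|\phi(G_i)-\phi(F)|/t_i\ge i$. Theorem 3 thus gives the conclusions of Gill's Corollary 1 and Theorem 5 for real functionals, almost everywhere, without assuming that the difference quotients converge.

## 5. ASYMPTOTIC OPTIMALITY

It remains to show that the estimator whose existence was assumed in (i) cannot do better than $\phi(\hat F_n)$. No regularity is required of it. The proof uses the subsequence device of Bahadur (1964).

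**THEOREM 4.** *In the setting of Theorem 1, suppose that (i) holds. Let $T_n$ be any estimators, let $c>0$, and let $Z$ be standard normal. For almost every $F\in A$,*

$$\liminf_nP_F\big(\sqrt n\,|T_n-\phi(F)|\le c\big)\le P(\sigma_F|Z|\le c)=\lim_nP_F\big(\sqrt n\,|\phi(\hat F_n)-\phi(F)|\le c\big).$$

**PROOF.** The equality follows from (3). Suppose that the inequality fails on a set of positive measure. Then we can find $B$ and $u$ as in the proof of Theorem 1, numbers $\alpha$ and $N$, and a set $E\subset B$ of positive measure, such that (19) holds on $E$ and

$$P_y\big(\sqrt n\,|T_n-u(y)|\le c\big)\ge\alpha>P(\sigma_{F_y}|Z|\le c),\qquad y\in E,\ n\ge N. \tag{21}$$

For a finitely supported array $v$, continuity of translation in $L^1$ and Fubini's theorem give

$$\Pi\{y\in E:\ y+v/\sqrt n\notin E\}\to0.$$

We may therefore pass to a subsequence along which, for almost every $y\in E$ and every such $v$ with rational entries, $y+v/\sqrt n\in E$ eventually. Fix such a $y$ at which $u$ is differentiable in every finite set of coordinates.

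Let only the coordinates with $|e|<l$ vary. This is a multinomial model, with diagonal Fisher information $p_e/(y_e(1-y_e))$. Its information bound $\sigma_l^2$ for $u$ is the sum (19) restricted to $|e|<l$. For $\eta>0$ and $v$ supported on these coordinates, put

$$r_n(v)=P_{y+v/\sqrt n}\big(\sqrt n\,|T_n-u(y+v/\sqrt n)|>c+\eta\big).$$

The local asymptotic minimax theorem (van der Vaart, 1998; Theorem 8.11) applies to a model which is differentiable in quadratic mean with nonsingular information, and to a parameter which is differentiable at the point in question. It gives

$$\sup_{D\text{ finite}}\ \liminf_n\ \max_{v\in D}r_n(v)\ge P(\sigma_l|Z|>c+\eta).$$

On the other hand, replacing $v$ by a nearby rational $v'$ changes $\sqrt n\,u(y+v/\sqrt n)$ by $O(|v-v'|)$. It changes the law of the sample by $O(|v-v'|)$ in total variation. Both bounds are uniform in large $n$. So (21) shows that, for every $v$, we have $r_n(v)\le1-\alpha+\eta$ eventually along the subsequence.

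Hence $P(\sigma_l|Z|>c+\eta)\le1-\alpha+\eta$. Letting $\eta\to0$ and $l\to\infty$ gives $P(\sigma_{F_y}|Z|\le c)\ge\alpha$, which contradicts (21). □
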